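# Model Selection for Contextual Bandits Can Be Statistically Free but Computationally Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection in realizable stochastic contextual bandits without a separability assumption. The known impossibility results for this problem are statistical. We show that there is a second, computational obstacle, which is present even when every class can be learned efficiently at its minimax rate. Let the mean rewards be polynomials of unknown degree $m$ in $k$ unknown coordinates of the context. For $k$ a small power of the dimension and long enough polynomial horizons, we determine the nondecreasing exponents $\beta_m$ for which one algorithm has regret $k^{\beta_m+o(1)}\sqrt T$ at every degree. With unlimited computation the condition is $2\beta_m\ge m$, so model selection is free. In polynomial time, assuming the planted clique conjecture (for hypergraphs when $m>2$), the condition is $\beta_1+\beta_m\ge m$. We also prove an unconditional gap for algorithms that use an exact regression oracle, and a gap for linear classes that assumes only one-way functions.

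## I. Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the reward of that action alone. Suppose the mean reward function $f^*$ lies in a known class of complexity $d$. Then `FALCON` [2] attains regret $\tilde O(\sqrt{dT})$ over $T$ rounds by solving a few regression problems.

In model selection, the learner is instead given nested classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ of complexities $d_1\le\dots\le d_M$. It does not know the first index $m^*$ with $f^*\in\mathcal F_{m^*}$, and it aims for the *oracle rate* $\tilde O(\sqrt{d_{m^*}T})$ [3], [4]. Corralling [5]–[7] gives, for any chosen $b\ge1$, regret
$$\tilde O\big((b+d_{m^*}/b)\sqrt T\big).\tag{1}$$
This is the oracle rate only if $b$ is tuned to $m^*$.

Ghosh, Sankararaman and Ramchandran [1] obtain the oracle rate plus an additive cost, using regression oracles. They assume *separability*: $f^*$ is at squared distance at least $\Delta$ from the smaller classes. Their additive cost grows as $\Delta\to0$, and they ask whether the assumption can be removed.

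**Two reasons to need separability.** The justification for the assumption in [1] is the lower bound of Marinov and Zimmert [5]: for some hierarchies, no algorithm attains the oracle rate. This leaves a natural hope. Separability might be removable from efficient algorithms on every hierarchy where it is statistically unnecessary. In supervised learning, after all, choosing among $M$ classes costs little more computation than fitting them.

We show that this hope fails, already for the choice between a linear and a quadratic model. On that hierarchy, exhaustive search attains the oracle rate with no separability. Polynomial time attains it up to a gap-dependent additive cost. Under the planted clique conjecture, however, no polynomial-time algorithm improves the exponents in (1) uniformly over instances.

### A. Our Contributions

*1) The statistical and polynomial-time frontiers.* For polynomials of unknown degree in unknown variables, Theorem 3 characterizes the attainable regret exponents with and without a time constraint. An unrestricted algorithm can be minimax optimal at all degrees at once. Under planted clique conjectures, an efficient algorithm can be optimal at any one degree, but never at two.

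*2) An unconditional barrier for regression oracles.* Theorem 4 gives pairs of classes on which the oracle rates $\sqrt T$ and $\sqrt{d_2T}$ are simultaneously attainable, up to logarithms. An algorithm that makes polynomially many calls to an exact regression oracle and attains the first rate suffers $\tilde\Omega(d_2\sqrt T)$ on the second class. This is the computational model of [1], [2].

*3) Hardness from one-way functions.* Theorem 5 obtains nearly the same gap for explicit linear classes, against all polynomial-time algorithms.

*4) Matching algorithms.* Theorem 1 gives a polynomial-time minimax algorithm for sparse polynomial rewards. Theorem 2 adds a test that removes the need to know the class. This test is the only expensive step, and it only decides how much to explore.

### B. Motivating example

A recommender records $n$ binary attributes of each user, of which an unknown $k\ll\sqrt n$ matter. Its designer must decide whether to model main effects only, or pairwise interactions as well. Given the right answer, efficient algorithms have regret about $\sqrt{kT}$ and $k\sqrt T$, respectively. Exhaustive search achieves both without being told.

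In polynomial time, under the planted clique conjecture, regret $\sqrt{kT}$ for main effects forces regret $k^{3/2}\sqrt T$ for interactions. Conversely, optimal regret for interactions forces $k\sqrt T$ for main effects, so the simpler model brings no benefit.

## II. Related work

Foster, Krishnamurthy and Luo [3] observed that testing a linear model is cheaper than learning it. They obtained regret $\tilde O(T^{3/4}+\sqrt{d_{m^*}T})$ under an eigenvalue condition. Our test builds on this observation and on the classical $\sqrt d$ rate of signal detection [13].

Krishnamurthy, Propp and Athey [8] combine an adaptive regressor with a test that sets the exploration rate, and obtain oracle rates under diminishing-returns conditions. Algorithm 2 has the same architecture, with a different regressor and test. Inverse gap weighting is due to Abe and Long [11]. Lemma 2 is a version of the analysis in [2], done context by context as in [12].

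The lower bounds of [5], [9], [10] are information-theoretic. We borrow their device of an uninformative action that is slightly better under the simple model.

| | Regret, up to logarithms | Separability | Computation |
|---|---|---|---|
| [1] | $\sqrt{d_{m^*}T}+d_M+\Delta^{-2}$ | needed | regression oracle |
| [5]–[7] | trade-off (1) | not needed | that of the base algorithms |
| [5] | oracle rate impossible on some hierarchies | absent | unlimited |
| Theorem 2 | oracle rate on our hierarchies | not needed | exhaustive search |
| Theorems 3–5 | oracle rate impossible on the same hierarchies | absent | polynomial time, or regression oracle |

*Table I. Guarantees for model selection. Theorems 3 and 5 are conditional.*

Planted clique reductions in statistics go back to Berthet and Rigollet [14]. Our conversion of bits to Gaussians is from Ma and Wu [15]; see also [16]. We also answer many adaptive queries from one Gaussian observation, a device whose scalar form appears in differential privacy [20].

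Computational barriers to learning are known from planted clique [17], for optimization oracles [18], and from cryptography [19]. Those results concern learning a given class. Here each class is easy, and only adaptation is hard. We know of no earlier gap of this kind for bandit model selection.

## III. Problem formulation

**Setup.** The pairs $(x_t,r_t)$ are i.i.d. The context $x_t$ is uniform on $\{\pm1\}^n$, the reward vector $r_t$ lies in $[0,1]^K$ with $K\ge2$, and $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$. The learner knows $T$. It sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. Its regret is
$$R(T)=\mathbb E\sum_{t\le T}\big[\max_af^*(x_t,a)-f^*(x_t,a_t)\big].$$
Regret *on a class* is the supremum over instances with $f^*$ in that class. Polynomial time means randomized time $\mathrm{poly}(n,T)$.

**Classes.** Let $\chi_A(x)=\prod_{i\in A}x_i$. For a family $\mathcal S$ of subsets of $[n]$, the class $\mathcal F(\mathcal S,p)$ consists of all $[0,1]$-valued functions
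$$f(x,a)=\sum_{A\subseteq S,\ |A|\le p}c_{A,a}\chi_A(x),\qquad S\in\mathcal S.$$
We consider nested classes $\mathcal F_m=\mathcal F(\mathcal S_m,p_m)$ and set
$$d_m=\max_{S\in\mathcal S_m}\#\{A\subseteq S:|A|\le p_m\},\qquad \ell=\big\lceil\max_m\ln|\mathcal S_m|\big\rceil,$$
with $d_1\le\dots\le d_M$. We treat $K$, $M$ and $P=\max_mp_m$ as constants. The positive constants $c,C$ depend only on them and may change from line to line. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nT)$.

**Assumption 1 (Realizability).** $f^*\in\mathcal F_M$.

Our main example is the *degree hierarchy*, in which $\mathcal S_m$ consists of all $k$-subsets and $p_m=m$. There $d_m=\Theta(k^m)$ and $\ell\le\lceil k\ln n\rceil$.

**Planted clique.** Fix $q\ge1$. For $S\subseteq[n]$, let $\mathbb P_S$ be the law of signs $G=(G_A)_{|A|=q}$, where $G_A=1$ for $A\subseteq S$ and all other signs are independent and uniform.

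**Conjecture $\mathrm{PC}_q$ ($q\ge2$).** *Let $0<\alpha<1/2$, and let $S$ be a uniformly random set of size $\lfloor n^\alpha\rfloor$. No randomized polynomial-time test between $\mathbb P_\emptyset$ and $\mathbb P_S$ has error probabilities summing to at most $1/3$ for all large $n$.*

$\mathrm{PC}_2$ is the usual planted clique conjecture. For $q>2$ this is a weak form of Conjecture 1 in [21].

## IV. Model selection without separability

Let $\mathcal I=\{(A,a):|A|\le P,\ a\in[K]\}$, ordered so that $|A|$ is nondecreasing. Define
$$\mathcal I(S,p)=\{(A,a):A\subseteq S,\ |A|\le p\},\qquad L=\lceil8\ln(M|\mathcal I|T^3)\rceil=O(\log nT).$$
Fix $S^*\in\mathcal S_{m^*}$ representing $f^*$, and put $\mathcal I^*=\mathcal I(S^*,p_{m^*})$. We write $\mathrm{MoM}_h$ for the median of means: split a sample into $h$ equal groups, discarding any remainder, and take a median of the group means.

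### A. Warm Up: A polynomial-time algorithm with a fixed exploration level

A bandit policy can make the regression design very ill-conditioned, which is an obstacle to efficient sparse regression. We avoid it by letting the policy depend only on variables already found to be relevant. The other variables stay independent, so orthogonalizing the monomials preserves sparsity.

**The basis.** Let the policy $\pi$ depend only on the coordinates in $W$, with all probabilities at least $\pi_0=1/(K+\sqrt T)$. Let $\chi(x,a)\in\mathbb R^{\mathcal I}$ have entries $\chi_A(x)\mathbf 1\{a=a'\}$, indexed by $(A,a')$, and let $\Gamma=\mathbb E_\pi\chi\chi^\top$.

Call $(A,a)$ and $(A',a')$ *linked* if $a=a'$ and $A\setminus W=A'\setminus W$. Entries of $\Gamma$ at unlinked pairs vanish. Using simulated contexts, estimate all linked entries to accuracy $\pi_0/(4|\mathcal I|T)$, with total failure probability at most $T^{-2}$. Let $QQ^\top$ be the Cholesky factorization of this symmetric estimate, and set $\psi=Q^{-1}\chi$. If the estimate has an eigenvalue below $\pi_0/2$, set $\psi=\chi$ instead.

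**Algorithm 1: Sparse FALCON, `SF`$(b,t_1)$.** Start with $\hat f_1=0$ and $W_1=\emptyset$. For epochs $j=1,2,\dots$, until the horizon:

1. Set $t_j=2^{j-1}t_1$ and $\gamma_j=\sqrt{t_j}/b$.
2. Let $\hat a(x)$ be the first maximizer of $\hat f_j(x,\cdot)$. For $a\ne\hat a(x)$ put
$$\pi_j(a\mid x)=\frac1{K+\gamma_j\big(\hat f_j(x,\hat a(x))-\hat f_j(x,a)\big)},$$
and give $\hat a(x)$ the remaining probability.
3. Play $\pi_j$ for three batches of $t_j$ rounds. Compute $\psi$ for $(\pi_j,W_j)$, and set $Y_s=r_s(a_s)\psi(x_s,a_s)$.
4. Apply $\mathrm{MoM}_L$ to each coordinate of $Y_s$ on batch one. Replace by zero every estimate of magnitude at most $5\sqrt{L/t_j}$. Call the result $\hat\theta$.
5. Let $\hat f_{j+1}$ be $\langle\hat\theta,\psi\rangle$ clipped to $[0,1]$. Let $W_{j+1}$ be the union of $W_j$ and all sets $A$ with some $\hat\theta_{A,a}\ne0$.

Batches two and three are used only by Algorithm 2. The function $\hat f_{j+1}$ depends only on the coordinates in $W_{j+1}$ (Appendix A).

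### B. Regret Guarantee of `SF`

Let $e_j=\mathbb E_{\pi_j}(\hat f_{j+1}-f^*)^2$, and let $\mathrm{Reg}(\pi)$ be the expected one-round regret of $\pi$.

**Lemma 1 (Adaptive regression).** *Condition on the history before a complete epoch $j$, and suppose $W_j\subseteq S^*$, $b\ge1$ and $t_j\ge L$. With probability at least $1-2T^{-2}$, the vector $\hat\theta$ is supported in $\mathcal I^*$, so that $W_{j+1}\subseteq S^*$, and*
$$e_j\le\mathbb E_{\pi_j}(\langle\hat\theta,\psi\rangle-f^*)^2\le CLd_{m^*}/t_j.$$

**Lemma 2 (Regret of a run).** *Every run of `SF` that starts $J$ epochs satisfies*
$$\sum_{j\le J}t_j\,\mathrm{Reg}(\pi_j)\le6t_1+3K\sum_{j\le J}\frac{t_j}{\gamma_j}+22\sum_{j<J}t_j\gamma_je_j.$$

The error of the last epoch does not appear. We may therefore test a fit after collecting its data, and discard it before it does any harm.

**Theorem 1.** *For $b\ge1$, `SF`$(b,L)$ runs in polynomial time and satisfies*
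$$R(T)\le CL\,(b+d_{m^*}/b)\sqrt T.$$
*If $T\ge d_m^2$, every algorithm has regret at least $c\sqrt{d_mT}$ on $\mathcal F_m$.*

**Remark 1 (Each class is easy).** With $b=\sqrt{d_m}$, `SF` is minimax optimal on $\mathcal F_m$ up to a logarithm. Its regressor adapts to $m^*$ automatically. The only quantity left to choose is $b$.

### C. Beyond a fixed level: Algorithm—Audited Sparse FALCON

Put $h=8\ell+L$ and $\varepsilon_m=10\sqrt{KLd_m/t_j}$.

**Algorithm 2: Audited `SF`.** For stages $m=1,\dots,M$, start a fresh copy of `SF`$(\sqrt{d_m+\ell},\,h)$. If $m<M$, run this audit after each complete epoch:

1. Split batch two into $L$ equal groups, with means $\bar Y_1,\dots,\bar Y_L$.
2. For each $i\le L$, $m'\le M$ and $S\in\mathcal S_{m'}$, restrict $\bar Y_i-\hat\theta$ to $\mathcal I(S,p_{m'})$ and normalize it to unit length, leaving zero unchanged. Call these vectors *candidates*.
3. *Reject* if some candidate $u$ satisfies, on batch three,
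$$\mathrm{MoM}_h\big(\langle u,Y_s-\hat\theta\rangle\big)>\varepsilon_m+5\sqrt{h/t_j}.$$

On rejection, move to stage $m+1$.

The audit looks for a direction that is weakly correlated with the residual. Finding one takes far fewer samples than fitting the residual.

### D. Analysis of Audited `SF`

**Lemma 3 (Model selection).** *Condition on the history before an audited epoch $j$ of stage $m$, and suppose $W_j\subseteq S^*$. With probability at least $1-4T^{-2}$, the conclusions of Lemma 1 hold, and:*

1. *if $m=m^*$, the audit does not reject;*
2. *if the audit does not reject, then $e_j\le CL\sqrt{d_{m^*}(d_m+\ell)}\,/\,t_j$.*

**Theorem 2.** *For every horizon and every realizable instance, Algorithm 2 satisfies*
$$R(T)\le CL\sqrt{(d_{m^*}+\ell)\,T}.$$

**Remark 2 (Matches oracle).** This is the oracle rate whenever $\ell=\tilde O(d_1)$, which includes the degree hierarchy. There is no gap parameter and no additive term in $d_M$.

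A gap can take the place of the search over $S$. In the degree hierarchy, let $\Delta=\sum_a\sum_{|A|=m^*}c_{A,a}^2$ be the squared distance of $f^*$ from polynomials of lower degree. Set $\Delta=\infty$ if $m^*=1$.

**Proposition 1 (Polynomial time with a gap).** *In the degree hierarchy, replace the audit by the rule "reject if $\hat\theta_{A,a}\ne0$ for some $|A|>m$". The resulting algorithm runs in polynomial time, and*
$$R(T)\le CL\sqrt{(d_{m^*}+\ell)T}+CL^2d_{m^*}^2/\Delta.$$

This is a guarantee of the type proved in [1]. We next show that efficient algorithms cannot avoid its dependence on the instance.

## V. The computational cost of model selection

### A. From a bandit algorithm to a clique detector

For $g,\mu>0$, consider Bernoulli rewards with means
$$f_S(x,1)=\tfrac12-g+\mu\sum_{A\subseteq S,\ |A|=q}\chi_A(x),\qquad f_S(x,a)=\tfrac12\quad(a\ne1).\tag{2}$$
Only action 1 is informative. Under $f_\emptyset$ it is always suboptimal.

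**Lemma 4 (Reduction).** *Fix $q\ge1$. There is $c_q>0$ such that the following holds for large $n$. Let $q\le k\le n$, $T\ge n^{3q}$, and*
$$\sqrt T\le B\le B',\qquad BB'\le c_q\,k^qT/(\ln T)^{q+2}.$$
*There are $g,\mu$ such that $f_S$ takes values in $[1/4,3/4]$ whenever $|S|\in\{0,k\}$, and there is a detector with these properties. It reads $G$, runs any given bandit algorithm once as a black box, and uses $\mathrm{poly}(T)$ further time. Moreover:*

1. *if the algorithm has regret at most $B$ on $f_\emptyset$, the detector says "planted" with probability at most $1/6$ under $\mathbb P_\emptyset$;*
2. *if $|S|=k$ and the algorithm has regret at most $B'$ on $f_S$, the detector says "planted" with probability at least $5/6$ under $\mathbb P_S$.*

*Proof sketch.* The input $G$ carries enough signal to simulate a limited number $N$ of pulls of action 1. This holds even though the learner chooses which contexts to spend them on. Low regret on $f_\emptyset$ requires staying within $N$ pulls. Low regret on $f_S$ requires asking for more. The detector reports which of the two happens. The full proof is in Appendix F.

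### B. The two frontiers

Consider the degree hierarchy with $k=\lfloor n^\alpha\rfloor$ and $T=n^\tau$, for a fixed rational $\alpha\in(0,1/2)$ and a fixed integer $\tau\ge3M$. Let $\beta_1\le\dots\le\beta_M$ be rational. An algorithm *attains* $\beta$ if, for every $m$, its regret on $\mathcal F_m$ is at most $k^{\beta_m+o(1)}\sqrt T$ as $n\to\infty$.

**Theorem 3 (Main result).**

*(a) Some algorithm attains $\beta$ if and only if*
$$2\beta_m\ge m\quad\text{for all }m.$$

*(b) Assume $\mathrm{PC}_2,\dots,\mathrm{PC}_M$. Some polynomial-time algorithm attains $\beta$ if and only if*
$$\beta_1+\beta_m\ge m\quad\text{for all }m.$$

*Sufficiency in (b) is unconditional, and necessity at index $m\ge2$ uses only $\mathrm{PC}_m$. In particular, the linear-versus-quadratic case needs only the usual planted clique conjecture.*

**Remark 3 (Corralling is optimal).** Condition (b) is exactly the trade-off (1). Optimality at two degrees $p<q$ would give $\beta_1+\beta_q\le(p+q)/2<q$, so no efficient algorithm achieves it.

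**Remark 4 (Cost of model selection).** Under $\mathrm{PC}_2$, no polynomial-time algorithm has regret $\tilde O(\sqrt{d_{m^*}T})+n^z$ on all instances and horizons, for any constant $z$. To see this, take $\tau\ge\max\{2z,3M\}$. So the term in $\Delta$ in Proposition 1 cannot be replaced by any polynomial in the problem size, although Theorem 2 shows that it is statistically unnecessary.

**Remark 5 (A hardness assumption is needed).** In the degree hierarchy, each audit is one NP query. If $\mathrm P=\mathrm{NP}$, Algorithm 2 runs in polynomial time and the two frontiers coincide.

## VI. Model selection with linear classes

Lemma 4 with $q=1$ gives two more gaps, neither of which uses planted clique.

### A. Regression oracles: an unconditional lower bound

*1) Setup.* Let $n=k^3$, $T\ge n^3$ and $\kappa=\lceil8\ln k\rceil$. Let $\mathcal U=(U_1,\dots,U_Z)$ be a list of subsets of $[n]$, each of size between $k$ and $k\kappa$. Take $\mathcal F_1=\mathcal F(\{\emptyset\},0)$, the context-free class, and $\mathcal F_2=\mathcal F(\mathcal U,1)$. Then $d_1=1$ and $k<d_2\le k\kappa+1$.

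The learner knows $n,k,Z,T$, has unlimited computation, and accesses $\mathcal U$ through two kinds of call.

- A *lookup* of $i$ returns $U_i$.
- A *regression call* submits any continuous objective, such as a weighted square loss on real or artificial data. It returns the first $i$ for which $\mathcal F(\{U_i\},1)$ contains a minimizer over $\mathcal F_2$. It also returns $U_i$ and the lexicographically first minimizer in that class.

*2) Regret Guarantee.*

**Theorem 4.** *Let $k$ be large and $\sqrt T\le B\le B'$. Suppose an algorithm makes at most $Z/2$ calls and, for every list, has regret at most $B$ on $\mathcal F_1$ and at most $B'$ on $\mathcal F_2$. Then*
$$BB'\ge c\,kT/(\ln T)^3.$$
*With $Z$ calls, regret $CL\sqrt{(d_{m^*}+\ln Z)T}$ is attainable for every list.*

**Remark 6.** Take $Z=\lceil T^{\ln T}\rceil$. Model selection is then statistically free up to logarithms, while polynomially many calls give only $BB'=\tilde\Omega(d_2T)$. Algorithm 1 matches this trade-off with no calls at all.

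### B. Explicit classes from one-way functions

**Theorem 5.** *Suppose one-way functions exist, and fix $\epsilon>0$. There is an explicit sequence of hierarchies $\mathcal F_1\subseteq\mathcal F_2$, with $p_1=p_2=1$, $T=n^3$ and $\ell\le d_1$, that has the following property. Every polynomial-time algorithm with regret $\tilde O(\sqrt{d_1T})$ on $\mathcal F_1$ has regret at least $d_2^{1-\epsilon}\sqrt T$ on $\mathcal F_2$ for infinitely many members of the sequence.*

By Theorems 1 and 2, each of these classes is efficiently learnable at its minimax rate, and one inefficient algorithm attains both rates.

## VII. Conclusion

Separability has a computational role in bandit model selection as well as a statistical one. On the degree hierarchy, either a gap or exhaustive search gives the oracle rate. With neither, corralling is optimal under planted clique conjectures.

Our upper bounds use uniform contexts and a fixed number of actions, and our reduction needs $T\ge n^{3q}$. We leave open shorter horizons, and whether $\mathrm{PC}_2$ alone implies Theorem 3(b) at all degrees.

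## Appendix

We use two standard facts.

**Median of means.** For $t\ge h$ i.i.d. variables of variance at most 2, $\mathrm{MoM}_h$ is within $4\sqrt{h/t}$ of the mean with probability at least $1-e^{-h/8}$. Indeed, each group fails with probability at most $1/4$ by Chebyshev's inequality, and Hoeffding's inequality bounds the probability that half of them fail.

**Hypercontractivity** [23, Chapter 9]. If $H$ has degree at most $p$ on the cube, then $\|H\|_r\le(r-1)^{p/2}\|H\|_2$ for $r\ge2$. Combining this with $\|H\|_2^3\le\|H\|_1\|H\|_4^2$, and separately with Markov's inequality at $r=2\Lambda$, gives
$$\|H\|_1\ge3^{-p}\|H\|_2,\qquad \mathbb P\big(H^2>\mathrm e^2(2\Lambda)^p\|H\|_2^2\big)\le \mathrm e^{-2\Lambda}\quad(\Lambda\ge1).\tag{3}$$

### A. Proof of Lemma 1

Write $t=t_j\le T$, $\pi=\pi_j$ and $W=W_j$.

*Conditioning.* We have $\pi\ge\pi_0$, so $\Gamma\succeq\pi_0I$ by orthonormality of the monomials. Except with probability $T^{-2}$, the estimate of $\Gamma$ is within $\pi_0/(4T)$ in operator norm. Then $\Sigma=\mathbb E_\pi\psi\psi^\top$ satisfies $\|\Sigma-I\|\le1/(3T)$. We use only $\|\Sigma-I\|\le1/(2T)$, so the nonzero entries of $Q^{-1}$ may be rounded to polynomial precision. Condition on $\psi$, which is independent of the epoch's data.

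*Sparsity.* Being linked is an equivalence relation, and the estimated matrix vanishes between its classes. Factoring each class separately shows that $Q$ and $Q^{-1}$ do too. Hence $\psi_{A,a}$ is a combination of monomials $(A',a)$ with $|A'|\le|A|$ and $A'\subseteq A\cup W$. In particular, $\hat f_{j+1}$ depends only on $W_{j+1}$.

In the same way, the monomial $(A,a)$ is a combination of the $\psi_{A',a}$ with such $A'$. Since $W\subseteq S^*$, we get
$$f^*=\langle\theta,\psi\rangle\quad\text{with $\theta$ supported in }\mathcal I^*.$$

*Estimation.* Since $\theta^\top\Sigma\theta\le1$, we have $\|\theta\|^2\le2$. Also $\mathbb EY_s=\Sigma\theta$. Therefore
$$\|\mathbb EY_s-\theta\|\le1/T,\qquad\mathbb EY_sY_s^\top\preceq\Sigma\preceq2I.\tag{4}$$
Except with probability $|\mathcal I|e^{-L/8}\le T^{-2}$, every coordinate estimate is within $5\sqrt{L/t}$ of the corresponding coordinate of $\theta$. Thresholding then removes all coordinates outside $\mathcal I^*$, and leaves an error of at most $10\sqrt{L/t}$ in each of the others. As $|\mathcal I^*|\le Kd_{m^*}$,
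$$\|\hat\theta-\theta\|\le\varepsilon_{m^*},\qquad e_j\le\mathbb E_\pi(\langle\hat\theta,\psi\rangle-f^*)^2\le2\|\hat\theta-\theta\|^2.\tag{5}$$
∎

### B. Proof of Lemma 2

Fix a context and suppress it. Define
$$\delta(a)=\max f^*-f^*(a),\qquad\hat\delta_j(a)=\max\hat f_j-\hat f_j(a),$$
$$z_j=\max_a\big\{|\hat f_j(a)-f^*(a)|-\delta(a)/4\big\}\in[0,1].$$
Then $|\max\hat f_j-\max f^*|\le z_j$, and so
$$\tfrac34\delta(a)-2z_j\le\hat\delta_j(a)\le\tfrac54\delta(a)+2z_j.$$
Since $\sum_a\pi_j(a)\hat\delta_j(a)\le K/\gamma_j$, it follows that
$$\sum_a\pi_j(a)\delta(a)\le\frac{4K}{3\gamma_j}+\frac83z_j.\tag{6}$$

Every action, including the greedy one, has $\pi_j(a)\ge1/(K+\gamma_j\hat\delta_j(a))$. Let $E_j=\sum_a\pi_j(a)(\hat f_{j+1}(a)-f^*(a))^2$. Then
$$|\hat f_{j+1}(a)-f^*(a)|\le\sqrt{E_j\big(K+\gamma_j\hat\delta_j(a)\big)}\le2\gamma_jE_j+\frac18\Big(\frac K{\gamma_j}+\frac54\delta(a)+2z_j\Big).$$
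Hence $z_{j+1}\le z_j/4+2\gamma_jE_j+K/(8\gamma_j)$. Average over the context, multiply by $t_{j+1}=2t_j$, and sum over $j<J$. This gives
$$\sum_{j\le J}t_j\,\mathbb E_xz_j\le2t_1+\sum_{j<J}\Big(8t_j\gamma_je_j+\frac{Kt_j}{2\gamma_j}\Big).$$
Substituting into (6) proves the lemma. ∎

### C. Proof of Theorem 1

*Upper bound.* The running time is polynomial because $|\mathcal I|\le K(n+1)^P$ and all required accuracies are inverse polynomial.

If $T\le3L$, use $R(T)\le T$. Otherwise every started epoch has $t_j\le T$, so $\sum_j\sqrt{t_j}\le C\sqrt T$. By induction, the conclusions of Lemma 1 hold in all complete epochs, except with probability $2/T$. That failure contributes at most 2 to the regret. On the remaining event,
$$t_j/\gamma_j=b\sqrt{t_j},\qquad t_j\gamma_je_j\le CLd_{m^*}\sqrt{t_j}/b.$$
Lemma 2 gives the bound.

*Lower bound.* Take $S\in\mathcal S_m$ with $d=d_m$ monomials. Let $H_\sigma=\sum_A\sigma_A\chi_A$ over these monomials, with independent uniform signs $\sigma_A$. Use Bernoulli rewards with mean $1/2+\mu H_\sigma(x)$ for action 1 and $1/2$ for the other actions, where $\mu=3^{-P}/(16\sqrt T)$. All means lie in $[1/4,3/4]$.

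By symmetry and (3), the optimal policy earns on average at least $1/2+3^{-P}\mu\sqrt d/2$ per round.

Let $\bar\sigma$ be the posterior mean of $\sigma$ given the history $\mathcal H$ before some round. The new context is independent of $\mathcal H$ and $\sigma$. So in that round the learner earns at most
$$\tfrac12+\mu\,\mathbb E|H_{\bar\sigma}(x)|\le\tfrac12+\mu\big(\mathbb E\|\bar\sigma\|^2\big)^{1/2}.$$
Pinsker's inequality and the independence of the signs give
$$\mathbb E\bar\sigma_A^2\le2I(\sigma_A;\mathcal H)\le2I(\sigma_A;\mathcal H\mid\sigma_{-A})\le12T\mu^2.$$
The last step compares with the model in which $\sigma_A=0$, at a divergence of at most $16\mu^2/3$ per round. The learner thus earns at most $1/2+3^{-P}\mu\sqrt d/4$. Its average regret is at least $3^{-P}T\mu\sqrt d/4=c\sqrt{dT}$. ∎

### D. Proof of Lemma 3

Condition on $\psi$ and batch one, on the event in the proof of Lemma 1. Write $t=t_j$ and $v=\theta-\hat\theta$. Then $v$ is supported in $\mathcal I^*$ and $\|v\|\le\varepsilon_{m^*}$.

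There are at most $LMe^\ell$ candidates, and they are independent of batch three. By (4), every audit statistic is within $5\sqrt{h/t}$ of $\langle u,v\rangle$, except with probability $LMe^{\ell-h/8}\le L/T^3\le T^{-2}$.

If $m=m^*$, then $\langle u,v\rangle\le\varepsilon_m$ for every candidate. This proves part 1.

For any $m$, if the audit does not reject, then
$$\langle u,v\rangle\le\varepsilon_m+10\sqrt{h/t}\quad\text{for every candidate }u.\tag{7}$$

Let $\xi_i$ be the restriction of $\bar Y_i-\theta$ to $\mathcal I^*$, and put $\eta=\sqrt{5L/t}$. By (4), $\mathbb E\langle w,\xi_i\rangle^2\le\eta^2$ for every unit vector $w$. By Markov's inequality, with probability at least $1/2$ we have both
$$|\langle v,\xi_i\rangle|\le2\eta\|v\|\quad\text{and}\quad\|\xi_i\|\le2\eta\sqrt{Kd_{m^*}}\le\varepsilon_{m^*}.$$
The groups are independent, so some $i$ satisfies both, except with probability $2^{-L}\le T^{-2}$.

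For that $i$, the normalization $u$ of $v+\xi_i$ is a candidate. Using (7),
$$\|v\|^2=\|v+\xi_i\|\,\langle u,v\rangle-\langle v,\xi_i\rangle\le2\varepsilon_{m^*}\big(\varepsilon_m+10\sqrt{h/t}+\eta\big).$$
The right side is at most $CL\sqrt{d_{m^*}(d_m+\ell)}/t$. Part 2 now follows from (5). ∎

### E. Proofs of Theorem 2 and Proposition 1

If $T\le3h$, use $R(T)\le T\le\sqrt{3hT}$. Otherwise all started epochs have $t_j\le T$.

*Theorem 2.* By induction, Lemmas 1 and 3 apply throughout, except with probability $4/T$. On this event the algorithm never passes stage $m^*$.

In a stage $m\le m^*$, no epoch before the last is rejected. Each such epoch satisfies
$$t_j\gamma_je_j\le\frac{\sqrt{t_j}}{\sqrt{d_m+\ell}}\cdot CL\sqrt{d_{m^*}(d_m+\ell)}=CL\sqrt{d_{m^*}t_j}.$$
In the unaudited case $m=m^*=M$, Lemma 1 gives the same bound. By Lemma 2, each stage costs at most
$$C\Big(h+\sqrt{(d_m+\ell)T}+L\sqrt{d_{m^*}T}\Big).$$
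Use $h\le\sqrt{hT}$ and sum over at most $M$ stages. ∎

*Proposition 1.* Work on the event that Lemma 1 applies throughout. The modified rule never rejects in stage $m^*$, and that stage is bounded as above.

Consider an epoch of a stage $m<m^*$ that is not rejected. Then $\langle\hat\theta,\psi\rangle$ has degree at most $m$. Since $\pi_j\ge1/((K+1)\sqrt{t_j})$,
$$\frac{\Delta}{(K+1)\sqrt{t_j}}\le\mathbb E_{\pi_j}(\langle\hat\theta,\psi\rangle-f^*)^2\le\frac{CLd_{m^*}}{t_j}.$$
So $\sqrt{t_j}\le CLd_{m^*}/\Delta$. The last sum in Lemma 2 is therefore at most $CLd_{m^*}\sum_{j<J}\sqrt{t_j}\le CL^2d_{m^*}^2/\Delta$. The other terms are unchanged. ∎

### F. Proof of Lemma 4

In this proof, constants depend only on $q$.

**Step 0: Parameters.** Put
$$D=\tbinom nq,\quad\Lambda=\lceil\ln T\rceil,\quad\nu=\frac1{8\sqrt\Lambda},\quad\omega=\mathrm e^2(2\Lambda)^q,\quad\rho=\frac{3^{-q}}2,$$
$$N=\Big\lceil \frac{C_0B^2\Lambda^{q+2}}{k^q}\Big\rceil,\quad\lambda=(8N\omega)^{-1/2},\quad\mu=\lambda\nu^2,\quad g=\frac{\rho\mu}4\tbinom kq^{1/2}.$$
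Then $g$ is of order $\sqrt{k^q/(N\Lambda^{q+2})}$. Choose $C_0\ge1$ so that $gN\ge10B$. With $C_0$ fixed, $g$ is of order $k^q/(B\Lambda^{q+2})$. Also $N\ge T/n^q\ge n^{2q}$. Since $B\le B'$, a small enough $c_q$ gives
$$D^2\le N\le\rho^2T/16,\qquad gN\ge10B,\qquad g\rho^2T/16\ge10B'.\tag{8}$$
As $\lambda\le n^{-q}$, we have $g+\mu\binom kq\le2\nu^2\le1/4$. So (2) has the claimed range.

**Step 1: From signs to Gaussians.** Let $\varphi_0$ and $\varphi_\nu$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\nu,1)$. Draw the variables $y_A$ independently, as follows. If $G_A=1$, use $\varphi_\nu$. If $G_A=-1$, use the density proportional to $(2\varphi_0-\varphi_\nu)_+$, by rejection sampling from $\varphi_0$.

The normalizing constant of the latter density is $1+\epsilon$, where
$$\epsilon=\int(\varphi_\nu-2\varphi_0)_+\le\mathbb P\big(\mathcal N(\nu,1)>(\ln2)/\nu\big)\le T^{-2}.$$
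A uniform sign therefore produces a density of at least $\varphi_0/(1+\epsilon)$, which is within $\epsilon$ of $\varphi_0$ in total variation. So under $\mathbb P_S$, the vector $y$ is within $D\epsilon\le1/T$ of $\mathcal N(\vartheta_S,I_D)$, where $\vartheta_S(A)=\nu\mathbf 1\{A\subseteq S\}$.

**Step 2: Answering adaptive pulls.** Draw an independent $y'\sim\mathcal N(0,I_N)$. Feed the algorithm uniform contexts, and answer every action other than 1 with a fair bit. Let $\phi(x)=(\chi_A(x))_{|A|=q}$. At the $s$-th pull of action 1, in context $x$, proceed as follows.

- If $s=N+1$, stop and say "planted".
- Otherwise set $v_s=\lambda\phi(x)$, and let $V$ have rows $v_1,\dots,v_s$. If $I_s-VV^\top$ has an eigenvalue below $1/4$, abort and say "null".
- Otherwise let $v'_s\in\mathbb R^N$ be the last row of the Cholesky factor of $I_s-VV^\top$, padded with zeros. Return a Bernoulli reward whose parameter is
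$$\tfrac12-g+\nu\big(\langle v_s,y\rangle+\langle v'_s,y'\rangle\big),$$
clipped to $[0,1]$.

If all $T$ rounds finish, say "null".

Earlier rows of a Cholesky factor do not change when the matrix is extended. Hence the vectors $o_s=(v_s,v'_s)$ are orthonormal.

Fix $S$, and suppose that $y$ is exactly Gaussian. Then $\zeta=(y-\vartheta_S,y')$ is standard Gaussian. The vector $o_s$ is determined by the numbers $\eta_i=\langle o_i,\zeta\rangle$ for $i<s$, together with randomness independent of $\zeta$. By induction on $s$, conditionally on these, the projection of $\zeta$ onto the orthogonal complement of $o_1,\dots,o_{s-1}$ is standard Gaussian there. Thus $\eta_s$ is conditionally $\mathcal N(0,1)$.

The unclipped parameter equals $f_S(x,1)+\nu\eta_s$. Clipping changes its conditional mean by at most
$$\mathbb E(\nu|\eta_s|-1/4)_+\le2\nu\varphi_0(2\sqrt\Lambda)\le T^{-2}.$$
Together with Step 1, the simulated transcript is within $2/T$ in total variation of a true interaction with $f_S$, stopped by the same rules.

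All factored matrices have condition number at most 4, and the learner sees only bits. So polynomial precision and a logarithmic cap on the number of rejection-sampling trials add only $O(1/T)$ to the error. The eigenvalue test needs only accuracy $1/8$, by the next step.

**Step 3: Aborting is unlikely.** Consider $T$ independent uniform contexts and a fixed unit vector $w\in\mathbb R^D$. By (3), $\mathbb P(\langle w,\phi(x)\rangle^2>\omega)\le T^{-2}$. The probability that at least $D$ of the contexts exceed this level is at most $T^DT^{-2D}=T^{-D}$.

Take a $1/4$-net of the unit sphere with at most $9^D$ points. Except with probability $9/T$, every net point has fewer than $D$ exceedances, each of size at most $\|\phi\|^2=D$. Then, simultaneously for *every* set $\mathcal T$ of at most $N$ rounds,
$$\Big\|\sum_{t\in\mathcal T}\phi(x_t)\phi(x_t)^\top\Big\|\le2(N\omega+D^2)\le4N\omega.$$
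On this event $\|VV^\top\|\le1/2$, however the algorithm selects its pulls, and there is no abort.

**Step 4: Error probabilities.** By Step 2, it suffices to bound both errors in the true interaction by $1/10+o(1)$.

Under $f_\emptyset$, each pull of action 1 costs $g$. By Markov's inequality and (8), more than $N$ pulls occur with probability at most $B/(gN)\le1/10$.

Under $f_S$, let $H=\sum_{A\subseteq S,|A|=q}\chi_A$. It has mean zero and $\|H\|_2^2=\binom kq$. By (3) and Cauchy–Schwarz,
$$\rho\|H\|_2\le\mathbb EH_+\le\tfrac\rho2\|H\|_2+\|H\|_2\,\mathbb P\big(H\ge\tfrac\rho2\|H\|_2\big)^{1/2}.$$
So with probability at least $\rho^2/4$ a context has $\mu H\ge2g$. In such a context, action 1 beats every other action by at least $g$. With probability $1-o(1)$ there are at least $\rho^2T/8$ such rounds.

If action 1 is also pulled at most $N$ times, then by (8) the sum of the suboptimality gaps is at least $g\rho^2T/16\ge10B'$. This sum is nonnegative and has mean at most $B'$. It reaches $10B'$ with probability at most $1/10$. Adding the probability of an abort completes the proof. ∎

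### G. Proof of Theorem 3

We have $d_m=\Theta(k^m)$, $\ell\le k^{1+o(1)}$, $L=k^{o(1)}$, and $T\ge d_M^2$ for large $n$. Part (a) follows from Theorem 2 and the lower bound in Theorem 1.

For sufficiency in (b), run `SF` with $b=\lceil k^{\beta_1}\rceil$. Its exponent on $\mathcal F_m$ is at most $\max\{\beta_1,m-\beta_1\}\le\beta_m$.

For necessity, the case $m=1$ follows from (a), so $\beta_1\ge1/2$. Suppose $\beta_1+\beta_q<q$ for some $q\ge2$. Choose a rational $\epsilon>0$ with $\beta_1+\beta_q+2\epsilon<q$, and set
$$B=k^{\beta_1+\epsilon}\sqrt T,\qquad B'=k^{\beta_q+\epsilon}\sqrt T.$$
For large $n$, the hypotheses of Lemma 4 hold. Moreover $f_\emptyset\in\mathcal F_1$, and $f_S\in\mathcal F_q$ for every $k$-set $S$. The detector runs in time $\mathrm{poly}(n)$, and its errors sum to at most $1/3$. This contradicts $\mathrm{PC}_q$. ∎

### H. Proof of Theorem 4

For the upper bound, look up the whole list and apply Theorem 2.

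For the lower bound, take $q=1$. Given $k$ disjoint blocks of variables, each of size $k'\ge k^2$, a *transversal* contains one variable from each block. Let $\mathbb Q$ be the mixture of $\mathbb P_S$ over uniform transversals $S$. Its density with respect to $\mathbb P_\emptyset$ is
$$\prod_{\text{blocks}}\ \frac1{k'}\sum_{i\in\text{block}}(1+G_i).$$
The second moment of this density is $(1+1/k')^k\le \mathrm e^{1/k}$. Hence
$$\mathrm{TV}(\mathbb Q,\mathbb P_\emptyset)=o(1).\tag{9}$$

Now let $k'=k^2$. Suppose that $BB'\le c_1kT/(\ln T)^3$, so that Lemma 4 applies. Draw the following independently:

- $G\sim\mathbb Q$;
- a uniform index $i_0\in[Z]$;
- a list $\mathcal U$, in which each $U_i$ consists of $\kappa$ independent uniform draws from each block.

In each block, select the first draw of $U_{i_0}$ at which $G$ equals 1, making extra independent draws if there is none. Let $S$ be the resulting transversal. Let $\mathcal U'$ be $\mathcal U$ with $U_{i_0}$ replaced by $S$.

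Given $G$, the set $S$ is uniform over transversals on which $G=1$. This is exactly the posterior law in the mixture $\mathbb Q$. Also, $(S,G)$ is independent of $(i_0,(U_i)_{i\ne i_0})$. Therefore, conditionally on $(S,\mathcal U')$, the law of $G$ is $\mathbb P_S$.

In each block at least a quarter of the signs equal 1, except with probability $\mathrm e^{-k^2/8}$. So
$$\mathbb P(S\not\subseteq U_{i_0})\le k\big(\mathrm e^{-k^2/8}+(3/4)^\kappa\big)=o(1).$$

Run the detector on $G$ twice with the same internal randomness, once with the oracle for $\mathcal U'$ and once with the oracle for $\mathcal U$.

- With $\mathcal U'$, we have $f_S\in\mathcal F_2$. This run says "planted" with probability at least $5/6$.
- With $\mathcal U$, the list is independent of $G$. By (9), this run says "planted" with probability at most $1/6+o(1)$.

The $\mathcal U$-run is independent of $i_0$, so it looks up or receives the index $i_0$ with probability at most $1/2$. Suppose it does not, and that $S\subseteq U_{i_0}$. Shrinking $U_{i_0}$ to $S$ can only increase the minimum of an objective over that subclass. It therefore changes no oracle answer, and by induction the two runs coincide.

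It follows that $5/6\le1/6+1/2+o(1)$, a contradiction. ∎

### I. Proof of Theorem 5

We may assume $\epsilon=1/z$ for an integer $z\ge2$. For seed length $w$, let $k=w^z$, and let $k'$ be the least power of two with $k'\ge k^2$. Use $n=w+kk'$ variables: a set $U$ of $w$ variables, and $k$ blocks of size $k'$. Strings of $k\log_2k'$ bits then correspond bijectively to transversals.

If one-way functions exist, there is a polynomial-time generator of any polynomial stretch whose output is indistinguishable from uniform in polynomial time [22]. Let $S_\sigma$ be the transversal it produces from the seed $\sigma\in\{0,1\}^w$. Define
$$\mathcal F_1=\mathcal F(\{U\},1),\qquad\mathcal F_2=\mathcal F(\{U\cup S_\sigma\}_\sigma,1).$$
Then $d_1=w+1$, $d_2=k+w+1$ and $\ell\le w$.

Suppose a polynomial-time algorithm violates the theorem. For all large $w$, its regrets on the two classes are at most
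$$B=k^{3/(4z)}\sqrt T\qquad\text{and}\qquad B'=2k^{1-1/z}\sqrt T.$$
These satisfy the hypotheses of Lemma 4 with $q=1$.

Given a string, read it as a transversal $S$, sample $G\sim\mathbb P_S$, and run the detector. On every output of the generator, $f_S\in\mathcal F_2$, so the answer is "planted" with probability at least $5/6$. On a uniform string, (9) shows that this probability is at most $1/6+o(1)$. This distinguishes the generator from uniform in polynomial time, a contradiction. ∎
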